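# Proactive Resource Allocation with Markovian Demands and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requests and channels are predictable largely because they have memory, yet the known bounds on the convex cost of proactive service treat time slots as independent. We consider demands and channels driven by a finite Markov chain, and smooth convex costs with limited coupling between users. We determine the cost attainable with an unlimited service window. It never exceeds the memoryless bound and can be strictly smaller. We then assume a reserve condition, which says that part of each user's content is worth sending arbitrarily early, and give explicit tests for it. Under this condition, a window of $T$ slots comes within $O(T^{-2})$ of the limit, and service above a fixed base level is needed only $O(\log T)$ slots ahead. If, in addition, the cost is separable and one channel has an atomless fast-fading factor, the optimal gap is exactly of order $T^{-2}$.

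## I. Introduction

A network that anticipates its users can send content while transmission is cheap, at the risk that the content is never requested. This idea was formalized in [2]. For uncertain demands and convex costs, [3] gave a lower bound and policies that approach it as the service window $T$ grows. Muppirisetty, Tadrous, Eryilmaz and Wymeersch [1] added fading channels with periodic statistics. Other models of service under imperfect prediction are studied in [4], [5].

Two questions remain after [1]. First, its lower bound uses the independence of past service from the current request and channel. This fails for correlated shadowing, bursty requests and evolving forecasts, so the limit in these cases is unknown. Second, [1] gives no convergence rate, and so does not say how long a window is needed.

The closest rate results concern transmission buffers. Berry and Gallager [6] showed that excess power is at least of order $D^{-2}$ at delay $D$, and this order is attainable up to logarithms [6], [7]. A Brownian counterpart appears in [8]. In those problems each user has a scalar backlog and the limiting policy depends only on the current channel. Here each unit of service is tied to one slot and may be wasted, so the state has dimension $NT$. With memory, even the limiting policy solves an infinite-dimensional control problem. Its mixing properties have to be derived from its optimality.

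Under the cost assumptions of Section II, the contributions are as follows.

- We characterize the infinite-window cost by programs on $n$ slots, with an explicit $O(1/n)$ error. The bound of [1] becomes an upper bound on this cost.
- Under the reserve condition, the benefit of adapting service more than $K$ slots ahead decays exponentially in $K$.
- Under the same condition, we construct a policy with gap $O(T^{-2})$, with no logarithmic loss.
- If the cost is also separable and there is atomless fast fading, we prove a matching lower bound for all policies.

The second result is similar in spirit to the exponential optimality of constant orders in lost-sales inventory models [9], though the proof is different. Our feedback rule refines the buffer partitioning of [6], [7], with a drift that grows near the boundary as in [8]. We also use a maximal inequality from [10] and the multiplicative duality for optimal stopping of [11].

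Section II presents the model and Section III the results. Section IV revisits the example of [1], and Section V concludes. Proofs are in the appendices.

*Notation.* $|\cdot|$ is the $\ell^1$ norm, $\|\cdot\|_q$ the $L^q$ norm, and $\circ$ the componentwise product. Vector inequalities are componentwise. The constant $\kappa>0$ depends only on the instance and may change between occurrences.

## II. System Model

### A. Demand and channel statistics

There are $N$ users. The state in slot $t$ is $\omega_t=(\xi_t,\phi_t)$. Here $\xi_t$ is an irreducible finite Markov chain of period $Q\ge1$, whose cyclic classes we call *phases*. It starts from its stationary law conditioned on phase $0$. The fast-fading variables $\phi_t$ are i.i.d. in a compact metric space and independent of $\xi$.

The request vector is $d_t=d(\xi_t)\in\{0,1\}^N$, and each user makes a request in at least one state. The channels are functions of $\omega_t$, and $\xi_t$ may also contain forecasts. Decisions in slot $t$ may use the history $\mathcal F_t$ up to and including $\omega_t$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The statistics of [1] correspond to $\xi_t=(t\bmod Q,d_t,\mathbf g_t)$ with independent slots.

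### B. Cost function

We call the content that may be requested in slot $s$ *job* $s$. It has size $S$ for each user. In slot $t$ the provider sends $u_{t,s}\in\mathbb R_+^N$ for each job $s$ with *lead time* $1\le s-t\le T$. The *level* $x_s(t)\le S$ is the amount of job $s$ delivered before slot $t$. With $X_t=x_t(t)$ and $U_t=\sum_s u_{t,s}$, the load is
$$L_t=d_t\circ(S-X_t)+U_t. \tag{1}$$
Let $c_T$ be the infimum of $\limsup_n \frac1n\mathbb E\sum_{t<n}C(L_t;\omega_t)$ over causal policies, and let $c_\infty=\lim_T c_T$.

The cost $C\ge0$ is convex and strictly increasing in each load. It and its first two derivatives in $L$ are continuous in $(L,\omega)$. Throughout we assume the following.

- **(A1)** $\nabla^2C$ is positive definite wherever all $\partial_iC$ are positive.
- **(A2)** There are $\Lambda$ and $\bar U$ such that, on $\mathcal L=[0,S+\bar U]^N$, we have $\partial_iC\le\Lambda$ if $L_i\le S$, and $\partial_iC>\Lambda$ if $L_i\ge\bar U/2$.

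Assumption (A2) limits the coupling between users. Both assumptions hold for $\sum_iL_i^\alpha/g_i(\omega)$ with $\alpha\ge2$ and positive continuous $g_i$; the cost evaluated in [1] has $\alpha=4$. They also hold for a strongly convex separable cost plus a convex increasing interaction with bounded gradient.

## III. Proactive Service with Memory

### A. The fundamental limit

We cut out $n$ slots and let them trade service with the distant past and future.

**Definition 1 (Plan).** Let $n\in Q\mathbb N$. An $n$-slot plan consists of deterministic initial levels $x_s(0)\in[0,S]^N$, causal services $u_{t,s}\ge0$ for $0\le t<s<n$, and causal *exports* $Z_t\ge0$. We require
$$U_t=Z_t+\sum_su_{t,s}\le\bar U,\qquad X_s=x_s(0)+\sum_tu_{t,s}\le S.$$
The loads are given by (1). The *net export* is
$$B=\mathbb E\sum_{t<n}(U_t-X_t)=\mathbb E\sum_{t<n}Z_t-\sum_{s<n}x_s(0),$$
and the plan is *balanced* if $B=0$.

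Let $b_n$ be the least expected cost per slot of a balanced plan. For a price vector $\lambda\in\mathbb R^N$, define
$$\ell_t=C(L_t;\omega_t)-\lambda\cdot(U_t-X_t),\qquad J_n(\lambda)=\min_{\text{plans}}\mathbb E\sum_{t<n}\ell_t .$$
Put $A=(1+\tau_{\max})\max_{L\in\mathcal L,\omega}C$. Here $\tau_{\max}<\infty$ is the largest mean meeting time of two independent copies of $\xi$ started in the same phase.

**Theorem 2.** *The limit $J(\lambda)=\lim_nJ_n(\lambda)/n$ exists, $c_\infty=\max_\lambda J(\lambda)$, and for every $n\in Q\mathbb N$,*
$$b_n-A/n\le c_\infty\le b_n .$$

*Proof.* See Appendix A.

*Remark.* Let $\underline c$ be the bound of [1], computed from the one-slot distributions. Its optimizer is a balanced $Q$-slot plan with $u\equiv0$, so $c_\infty\le b_Q\le\underline c$. Section IV shows that memory can make the first inequality strict.

### B. How far ahead service must adapt

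**Definition 3 (Reserve condition).** The reserve condition holds if there are a maximizer $\lambda$ of $J$ and $y_0>0$ such that, for infinitely many $n$, some plan attaining $J_n(\lambda)$ has $\frac1n\sum_sx_{i,s}(0)\ge y_0$ for every user $i$.

**Proposition 4.** *Each of the following implies the reserve condition.*

*(a) For some maximizer $\lambda$ and each user $i$, there is a phase $s$ such that, for every possible value of $\xi_{s-1}$,*
$$\mathbb E\Big[d_{i,s}\min_{L\in\mathcal L:\,L_i=S}\partial_iC(L;\omega_s)\ \Big|\ \xi_{s-1}\Big]>\lambda_i .$$

*(b) $Q=1$, $C=\sum_iL_i^\alpha/g_i$, and $\mathbb E[d_{i,1}S^\alpha/g_i(\omega_1)\mid\xi_0]>b_1^{(i)}$ for all $i$ and $\xi_0$, where $b_1^{(i)}$ is $b_1$ for user $i$ alone.*

*(c) Every user makes a request in every slot.*

*Proof.* See Appendix B.

Test (b) needs only a one-slot convex program. It asks that the predicted reactive cost of the next slot always exceed the memoryless proactive cost.

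Fix $\lambda$ as in Definition 3. A *base* is a $Q$-periodic sequence $Y_s\in[0,S]^N$, and $\bar Y$ is its mean. A *$K$-plan* has initial levels $Y$ and lead times at most $K$. Let $G_n^K$ be the least $\mathbb E\sum_{t<n}\ell_t$ over $K$-plans. By subadditivity, $r_K=\lim_nG^K_n/n$ exists. A *stationary* $K$-plan is defined for all $t\in\mathbb Z$ on the two-sided state process and commutes with the shift by $Q$.

**Theorem 5.** *Under the reserve condition, there are a base with all $\bar Y_i>0$ and a constant $a>0$ such that*
$$c_\infty\le r_K\le c_\infty+\kappa e^{-aK}\qquad\text{for all }K\ge1 .$$
*For all sufficiently large multiples $K$ of a fixed integer, which we call admissible, $r_K$ is attained by a stationary $K$-plan $\wp^K$.*

*Proof.* See Appendix C.

### C. The window law

A real policy must supply the base from its own exports. Let $K(m)=O(\log m)$ be the least admissible $K$ with $e^{-aK}\le m^{-40}$.

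**Definition 6 (Policy $\wp_T$).** Let $T$ be large, and let $n$ and $T_0$ be multiples of $Q$ nearest to $T^3$ and $T/2$. The policy repeats the following episode.

1. In $T_0$ warm-up slots, deliver the base $Y_s$ of jobs $0\le s<T_0$, each $T_0$ slots early.
2. In slots $0\le t<n$, apply the services $u_{t,s}$ of $\wp^{K(n)}$, simulating any unobserved past privately.
3. In place of each export $Z_{i,t}$, send $(1+\theta_{i,t})Z_{i,t}$ toward the bases of user $i$, earliest job first. Service for jobs $s\ge n$ is not sent.

For each user, omitting the index $i$, the stock of base content is
$$q_0=T_0\bar Y,\qquad q_{t+1}=q_t+(1+\theta_t)Z_t-Y_t .$$
Let $k_*=\lfloor\log_2T\rfloor$, $\Delta_0=0$ and $\Delta_{k+1}=\Delta_k+2^{-k/4}T\bar Y/32$. Set
$$\theta_t=-\operatorname{sign}(q_t-q_0)\,2^k/T,$$
where $k\le k_*$ is the largest index with $\Delta_k\le|q_t-q_0|$. If $|q_t-q_0|\ge\Delta_{k_*+1}$ for some user, the episode *fails*, and its remaining slots are served reactively.

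**Theorem 7.** *Under the reserve condition, $\wp_T$ is feasible for large $T$ and has average cost at most $c_\infty+\kappa/T^2$. Hence $c_T-c_\infty=O(T^{-2})$.*

*Proof.* See Appendix D.

**Theorem 8.** *Assume the reserve condition and $C=\sum_iC_i(L_i;\omega)$. Suppose that for one user $C_i(L;\omega)=C_0(L;\xi)/\varphi(\phi)$, where $\varphi$ is positive and continuous and $\varphi(\phi_t)$ has no atoms. Then*
$$\frac1{\kappa T^2}\le c_T-c_\infty\le\frac\kappa{T^2}\qquad\text{for all }T\ge1 .$$

*Proof.* See Appendix E.

## IV. Example and Discussion

Take the per-user parameters of the time-invariant experiment in [1]. These are $S=1$, cost $L^4/g$, i.i.d. requests of probability $0.42$, and $g\in\{0.5,2\}$ with $\mathbb P(g=0.5)=0.54$. We now let the channel be any irreducible aperiodic Markov chain with this marginal, independent of the requests. We take $\bar U$ large.

### A. The window law holds for every such channel

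The one-slot plan with level $0.29$ that exports $0.5$ whenever there is no request is balanced. Since $\mathbb E[1/g]=1.31$,
$$b_1\le1.31\,(0.42\cdot0.71^4+0.58\cdot0.5^4)<0.19 .$$
The predicted reactive cost is always at least $0.42/2=0.21$. So Proposition 4(b) and Theorem 7 apply.

If the channel is multiplied by an i.i.d. factor $\varphi$ as in Theorem 8, both estimates are multiplied by $\mathbb E[1/\varphi]$. The gap is then $\Theta(T^{-2})$.

### B. Memory lowers the limit

Suppose that the two-state channel is positively correlated. The optimal level $y$ for $b_1$ lies in $(0,1)$, since either endpoint costs at least $0.5$. The optimality conditions give $\nu>0$ such that the marginal cost $p=\max\{\nu,4d(1-y)^3/g\}$ satisfies $\mathbb E[dp]=\nu$.

It follows that $p>\nu$ for a request on the bad channel, so $\mathbb E[dp\mid g]$ is strictly larger on the bad channel. Positive correlation then gives $\mathbb E[d_1p_1\mid g_0=0.5]>\nu$.

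Run this plan for two slots. On $\mathcal E=\{g_0=0.5,\ d_0=0\}$ it exports a positive amount. Redirect $\epsilon$ of that export to job $1$, and lower the initial level of job $1$ by $\epsilon\,\mathbb P(\mathcal E)$. The plan stays balanced, and its cost has a negative derivative at $\epsilon=0$. Hence $c_\infty\le b_2<b_1\le\underline c$, and a long enough window beats the memoryless bound.

## V. Conclusions

We found the limiting cost of proactive service with Markov memory. Under the reserve condition, a fixed base, $O(\log T)$ slots of adaptive service and a scalar feedback rule for each user come within $O(T^{-2})$ of this limit. The order is optimal under the assumptions of Theorem 8.

We prove no rate when the reserve condition fails. The constants depend on the instance, and we make no claim about the complexity of computing $\wp^K$.

## Appendix A: Proof of Theorem 2

Horizons and block boundaries are multiples of $Q$. Plans form a convex set on which $\mathbb E\sum\ell_t$ is convex. Private randomization therefore never helps, and we allow it. Finite-horizon optima with given initial levels exist by backward induction. We use three operations on plans.

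**(P1) Changing levels.** Suppose the initial levels change by a total of $\delta$. Keep every $U_t$, and export any service that no longer fits below $S$. Then $\sum\ell_t$ changes by at most $\kappa\delta$.

**(P2) Changing the initial state.** A plan can be run from any other initial law in the same phase. Feed it a simulated state process that is independent of the real one until their chains meet, and copies it afterwards. The law of $(X_t,U_t)_t$ is unchanged, and $\mathbb E\sum\ell_t$ changes by at most $A$.

**(P3) Restriction.** Given the past, the decisions on an interval form a plan, if service for later jobs is counted as export. Each $\ell_t$ is unchanged.

**Lemma 9.** *If $0\le\lambda\le\Lambda$, every optimal plan with given initial levels and a given lead-time limit has $U_t\le\bar U/2$.*

*Proof.* Up to a constant, the objective is $\mathbb E\sum(C(L_t)-\lambda\cdot Z_t)$. We show by backward induction that lowering one level by $\eta$ raises the optimal value by at most $\Lambda\eta$.

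For a future job, keep the current decision. For the current job, take any extra requested amount out of $U_{i,t}$. This leaves the load unchanged and costs at most $\Lambda$ per unit. Once $U_{i,t}=0$ we have $L_{i,t}\le S$, so the remainder also costs at most $\Lambda$ per unit.

If $U_{i,t}>\bar U/2$, then $\partial_iC>\Lambda$, so reducing $U_{i,t}$ is a strict improvement. ∎

By restriction and concatenation, $c_T$ is the limit of the optimal finite-horizon average costs. Lemma 9 with $\lambda=0$, together with convexity, shows that imposing $U_t\le\bar U$ does not change those costs. A finite-horizon policy with this cap is a balanced plan, so $c_T\ge\liminf_nb_n$.

Concatenation, (P2) and (P3) give $J_m+J_n-A\le J_{m+n}\le J_m+J_n$. By Fekete's lemma, $J$ exists and
$$nJ(\lambda)\le J_n(\lambda)\le nJ(\lambda)+A. \tag{2}$$
Zero is an interior point of the range of $B$. Thus Lagrange duality gives $nb_n=\max_\lambda J_n(\lambda)$, and the concave function $J$ attains its maximum $c$. By (2), $c\le b_n\le c+A/n$. In particular, $c_T\ge c$.

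Conversely, repeat a balanced $n$-slot plan and group the repetitions into frames of $k$. Use each frame's exports to supply the next frame's initial levels, which requires a window of $2kn$. By the ergodic theorem, the expected mismatch per frame is $o(k)$. A surplus is not sent, and a deficit costs at most $\kappa$ per unit. Letting $k\to\infty$ gives $c_\infty\le b_n$. Hence $c_\infty=c$. ∎

## Appendix B: Prices, Bases and Proof of Proposition 4

From now on $c=c_\infty$, and $\lambda$ maximizes $J$. The *regret* of a plan is $\rho=\mathbb E\sum(\ell_t-c)$. By (2) and (P2), $\rho\ge0$ for the stationary initial law, and $\rho\ge-A$ for any initial law in phase $0$. An optimal balanced plan has $\rho\le A$.

**Lemma 10.** *We have $0<\lambda_i\le\Lambda$ for all $i$. Two plans run from the same initial law satisfy*
$$|B-B'|\le\kappa\Big(\mathbb E\sum|L_t-L_t'|+\rho^++\rho'^++1\Big). \tag{3}$$
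*If $L^\circ$ is the load of a plan attaining $J_n(\lambda)$, then for the stationary initial law*
$$\mathbb E\sum|L_t-L^\circ_t|^2\le\kappa\rho. \tag{4}$$
*For any initial law,*
$$|B|\le\kappa\sqrt{n(\rho+A+1)}. \tag{5}$$

*Proof.* In an optimal balanced plan, the mean load of user $i$ is at most $S$. It is at least $S$ times that user's request frequency.

Giving user $i$ full initial levels and no service saves at least $\eta n$ in cost, with $\eta>0$ independent of $n$, by compactness and strict monotonicity. It adds $\lambda_iSn$ in price. The regret can fall by at most $A$, so $\lambda_i>0$.

If $\lambda_i>\Lambda$, then for some small $\eta>0$ we have $\partial_iC<\lambda_i-\eta$ whenever $L_i\le S+\eta$. Exporting an extra $(S+\eta-L_{i,t})^+$ would lower the regret by at least $\eta^2n$. This is impossible for large $n$.

For (3), take the decisions of user $i$ from the second plan and all others from the first. The resulting regret is at least $-A$ and at most
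$$\rho+\kappa\,\mathbb E\sum|L_t-L'_t|-\lambda_i(B_i'-B_i).$$
Now exchange the roles of the plans.

By Lemma 9, an optimal plan is free to export more, so $\nabla C(L^\circ_t)\ge\lambda$. Assumption (A1), compactness and convexity give, for $L,L'\in\mathcal L$ with $\nabla C(L')\ge\lambda$,
$$C(L)-C(L')-\nabla C(L')\cdot(L-L')\ge|L-L'|^2/\kappa. \tag{6}$$
First-order optimality and $J_n\ge nc$ now give (4).

Since $\rho\le\kappa n$, (3) and (4) give $|B-B^\circ|\le\kappa\sqrt{n(\rho+1)}$. Applying this to an optimal balanced plan yields $|B^\circ|\le\kappa\sqrt n$. This proves (5) for the stationary law, and (P2) extends it to the others. ∎

For a base $y$, let $G_n(y)$ be the least $\mathbb E\sum\ell_t$ with initial levels $y$, and let $G(y)=\lim_nG_n(y)/n$. By (P1), $G$ is continuous. For any price and any plan whose initial levels have phase-wise averages $\bar x$,
$$G(\bar x)\le\frac1n\mathbb E\sum_{t<n}\ell_t. \tag{7}$$
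To see this, tile a long horizon with the plan, giving no proactive service in incomplete tiles, and average over the $n/Q$ possible offsets. The average has initial levels $\bar x$, and convexity gives (7). In particular, $\min G=J(\lambda)$.

**Lemma 11.** *Under the reserve condition, there is a base $Y$ with $G(Y)=c$ and all $\bar Y_i>0$ that has the following property. For each $\epsilon>0$ there is $\gamma_\epsilon>0$ such that every $j$-slot plan with initial levels at least $Y$, and any initial law, satisfies*
$$\rho\ge\gamma_\epsilon\Big(\sum_{s<j}|x_s(0)-Y_s|-\epsilon j\Big)^+-A. \tag{8}$$

*Proof.* By (2), (7) and compactness, $G$ has a minimizer $y^0$ whose mean is at least $y_0$ for every user. Among the minimizers $y\ge y^0$, let $Y$ have the largest sum. Then $G(y)>c$ whenever $y\ge Y$ and $y\ne Y$. By compactness,
$$G(y)-c\ge\gamma_\epsilon\Big(\frac1Q\sum_{s<Q}|y_s-Y_s|-\epsilon\Big)^+\qquad\text{for all }y\ge Y.$$
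Apply (7) and (P2). ∎

*Proof of Proposition 4.* (a) By continuity and convexity, the hypothesis persists with the minimum taken over $L_i\ge S-y_1$, for some $y_1>0$. Take a plan attaining $J_n(\lambda)$. For user $i$ and the jobs in the stated phase, replace the level $x$ at every time by $\max(x,y_1)$, and export the service that this frees.

Then $U$ is unchanged, and $X_{i,s}$ rises by $(y_1-X_{i,s})^+$, which is known before slot $s$. By the hypothesis, $\mathbb E\ell_s$ does not increase. Treat the users in turn.

(b) The problem separates, so let $N=1$. Take a plan with constant initial level $y$, and put $b=B/n\ge-y$. Adding $b$ to $S$ and to all levels preserves the loads and balances the plan. By Theorem 2 and homogeneity, its cost per slot is at least
$$c(1+b/S)^\alpha\ge c+\alpha cb/S.$$
Thus $\min G\ge c$ at the price $\alpha c/S$, which therefore maximizes $J$. Since $c\le b_1$, (a) applies.

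(c) In an optimal plan, replace $(X_t,U_t)$ by $(S,L_t)$. This preserves $\ell_t$, and $L_t\le S+\bar U/2\le\bar U$. ∎

## Appendix C: Proof of Theorem 5

Fix $Y$ from Lemma 11 and put $z=\min_i\bar Y_i/8$. We first show that an optimal $K$-plan exports frequently. Its exports can then stand in for any service with a longer lead time.

For a $K$-plan, let $I(t)=\sum_{s\ge t}(x_s(t)-Y_s)\in[0,KS]^N$. Then
$$Z_t-Y_t=U_t-X_t+I(t)-I(t+1). \tag{9}$$

**Lemma 12.** *There are $j\in Q\mathbb N$ and $a>0$ with the following property. Let $K\in2j\mathbb N$ be large and $n\in K\mathbb N$. For the optimal $n$-slot $K$-plan, every user $i$ and every interval $\mathcal I=[lK/2,(l+1)K/2)\subseteq[0,n)$,*
$$\mathbb P\Big(\sum_{t\in\mathcal I}Z_{i,t}<2zK\Big)\le\kappa e^{-aK}.$$

*Proof.* We choose small constants $\eta,\epsilon,\delta$ below. Given them, take $j\ge(A+1)/\delta$, and take $K$ so large that $G_K(Y)\le K(c+\delta)$ and $A/K\le\eta/2$. Divide time into frames of length $K$, and frames into blocks of length $j$.

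*A potential.* Let $V_t=\mathbb E_{t-1}\sum_{r\ge t}(\ell_r-c)$. By (P2), the optimal continuation value varies by at most $A$ with the current state. So the martingale $V_t+\sum_{r<t}(\ell_r-c)$ has increments bounded by $A$. Define
$$h_k=G^K_{n-kK}-(n-kK)c,\qquad\psi_k=\frac{V_{kK}-h_k}K,\qquad e_k=\frac{|I(kK)|}K .$$
Then $\psi_0=\psi_{n/K}=0$, and concatenation gives $h_k-h_{k+1}\le\delta K$. By (P1) and (P2), for a fixed $\kappa_0$,
$$|\psi_k|\le\kappa_0e_k+\eta/2. \tag{10}$$

Given the past, each block is a plan. Consider its regret, the norm of its net export, and its total initial level above $Y$. Sum each over the blocks of frame $k$ and divide by $K$, obtaining $R_k$, $N_k$ and $o_k$. Levels only increase, so $o_k\ge e_k$. By (8), (5) and Jensen's inequality, for every $\epsilon'>0$,
$$R_k\ge\gamma_{\epsilon'}(o_k-\epsilon')^+-\delta,\qquad N_k\le\kappa\sqrt{R_k+\delta}. \tag{11}$$

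Call a frame *good* if three quantities have norm at most $\delta K/2$ on each of its halves. These are the increment of the martingale above, and the deviations of $\sum\ell_t$ and of $\sum(U_t-X_t)$ from their summed blockwise conditional means. By Azuma's inequality, a frame fails to be good with probability at most $\kappa e^{-aK}$.

On a good frame, $R_k\le\psi_k-\psi_{k+1}+3\delta$, and hence
$$\psi_{k+1}\le\psi_k+4\delta-\gamma_\epsilon(e_k-\epsilon)^+. \tag{12}$$
The deviations have conditional mean zero, so (12) always holds with $\mathbb E_{kK-1}\psi_{k+1}$ on the left.

*The potential stays small.* Set $\epsilon=\eta/(4\kappa_0)$ and $\delta=\min(\eta/4,\gamma_\epsilon\epsilon/5)$. If $|\psi_k|>\eta$, then $e_k\ge2\epsilon$ by (10), so the right side of (12) is at most $\psi_k-\delta$. Backward induction with the conditional form of (12) therefore gives $\psi_k\ge-\eta$ almost surely.

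On a good frame, $\psi_{k+1}\le\max(\psi_k-\delta,2\eta)$. Since $\psi$ is bounded, there is a constant $k_0$ such that $\psi_k\le2\eta$ whenever the preceding $k_0$ frames are good, or all preceding frames if there are fewer.

*Exports.* Let $\mathcal I$ lie in frame $k$, and suppose that all existing frames from $k-k_0$ to $k+1$ are good. Then $R_k,R_{k+1}\le4\eta$. By (11), $N_k\le\kappa\sqrt\eta$ and $o_k,o_{k+1}\le\epsilon'+5\eta/\gamma_{\epsilon'}$, where quantities beyond the horizon are zero.

At the right endpoint $t$ of $\mathcal I$, we have $|I(t)|\le K(o_k+o_{k+1})$. Summing (9) gives
$$\frac1K\sum_{t\in\mathcal I}Z_{i,t}\ge\frac{\bar Y_i}2-\kappa\sqrt\eta-\delta-2\epsilon'-\frac{10\eta}{\gamma_{\epsilon'}} .$$
Choosing first $\epsilon'$ and then $\eta$ small makes this at least $2z$. ∎

The values of $K$ covered by Lemma 12 are the admissible ones.

*A stationary optimum.* Repeat the optimal $n$-slot $K$-plan periodically, average over its offsets, and take a weak $L^2$ limit as $n\to\infty$. The constraints are closed and convex, and continuous convex functionals are weakly lower semicontinuous. We obtain a stationary $K$-plan $\wp^K$ with $U_t\le\bar U/2$, whose *value*, the mean of $\ell_t$ over a period, is at most $r_K$.

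Restricting a two-sided $K$-plan to $[0,m)$ and deleting its earlier service changes $\sum\ell_t$ by at most $\kappa K$. So no such plan has long-run value below $r_K$, and
$$G_m^K\le mr_K+\kappa K. \tag{13}$$

Any $K$ consecutive slots contain a half-frame. The bound $\mathbb E(2zK-\sum_{t=s-K}^{s-1}Z_{i,t})^+\le\kappa Ke^{-aK}$ passes to $\wp^K$ by convexity. Hence
$$\mathbb P\big(Z_{i,t}<z\text{ for all }s-K\le t<s\big)\le\kappa e^{-aK}. \tag{14}$$

*Blending.* Let $K'\ge K$ be admissible, mark the variables of $\wp^{K'}$ with primes, and set $\epsilon=z/(2KS)$. In $(1-\epsilon)\wp^K+\epsilon\wp^{K'}$, export all service whose lead time exceeds $K$.

Job $s$ of user $i$ then lacks at most $\epsilon S$, and this amount is known by time $s-K$. Supply it from the export of the first slot $t\in[s-K,s)$ in which $\wp^K$ has $Z_{i,t}\ge z$, if there is one. A slot gives up at most $\epsilon KS\le(1-\epsilon)z$, so this is feasible.

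The result is a stationary $K$-plan with
$$U^\epsilon=(1-\epsilon)U+\epsilon U',\qquad X^\epsilon=(1-\epsilon)X+\epsilon X'-\epsilon D, \tag{15}$$
where $D\ge0$ and $\mathbb E|D_s|\le\kappa e^{-aK}$ by (14). Its value is at least $r_K$. By convexity, it is at most $(1-\epsilon)r_K+\epsilon r_{K'}+\epsilon\kappa e^{-aK}$. Thus $r_K\le r_{K'}+\kappa e^{-aK}$.

Finally, $c\le r_{K'}\le G_{K'}(Y)/K'\to c$. Monotonicity of $r_K$ extends the bound to all $K$. ∎

## Appendix D: Proof of Theorem 7

### 1) Local optimality

Let a stationary $K$-plan have value $r_K+\varepsilon$. A feasible causal change of its decisions in $[0,m)$ lowers the expected sum of the $\ell_t$ by at most $(m+K)\varepsilon$. Otherwise, repeating the change every $m+K$ slots would give a value below $r_K$.

For $\wp^K$, no such change helps. In particular,
$$\partial_iC(L_t;\omega_t)\ge\lambda_i,\quad\text{with equality if }Z_{i,t}>0. \tag{16}$$

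Let $\rho=\mathbb E_{-1}\sum_{t=0}^{m-1}(\ell_t-c)$, and suppose $me^{-aK}\le1$. On the event that $\rho$ is large, we may switch to the optimal $m$-slot $K$-plan. By (P1) and (P2), the adjustments at the two ends cost at most $\kappa K$. So (13) and Theorem 5 give
$$\mathbb E(\rho-\kappa K)^+\le(m+K)\varepsilon. \tag{17}$$

### 2) The net export is diffusive

Write $F_m=\sum_{t=0}^{m-1}(U_t-X_t)$.

**Lemma 13.** *For $m\in Q\mathbb N$ and admissible $K'\ge K(m)$, the plan $\wp^{K'}$ satisfies $\|\mathbb E_{-1}F'_m\|_{16}\le\kappa m^{0.49}$. The constant does not depend on $K'$.*

*Proof.* Let $K=K(m)$, and consider first $\wp^K$. By (17), $\rho\le\kappa K$ almost surely, so (5) gives
$$|\mathbb E_{-1}F_m|\le\kappa\sqrt{mK}. \tag{18}$$
Applying (5) on long intervals also gives $|\mathbb EF_m|\le\kappa me^{-aK/2}\le\kappa$.

*The optimal load forgets the past.* Take a second state process $\tilde\omega$ with an independent past. Run it independently until the first time $\tau\ge0$ at which the chains meet, and let it equal $\omega$ afterwards. The time $\tau$ has geometric tails. Apply $\wp^K$ to both processes, and put $\beta_t=\mathbb E|L_t-\tilde L_t|^2$.

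Fix $s_0\ge K$ and $s_1\ge s_0+K$. Move the first plan slightly toward the second in the variables $u_{\cdot,s}$ and $Z_s$ with $s_0\le s<s_1$. This is causal, and it is feasible because $U_t\le\bar U/2$. So the directional derivative of $\mathbb E\sum\ell_t$ is nonnegative.

Add the corresponding inequality with the roles exchanged. The price terms cancel. Only slots in $[s_0-K,s_1)$ contribute, as follows.

- If $t\le\tau$, the contribution is at most $\kappa$.
- If $t>\tau$, it is $(\nabla C(L_t)-\nabla C(\tilde L_t))\cdot\dot L_t$, where $\dot L_t$ is the bounded derivative of the first load.
- If moreover $s_0\le t<s_1-K$, then $\dot L_t=\tilde L_t-L_t$. By (6) and (16), the contribution is at most $-|L_t-\tilde L_t|^2/\kappa$.

Therefore
$$\sum_{t=s_0}^{s_1-K-1}\beta_t\le\kappa\Big(\sum_{t=s_0-K}^{s_0-1}\sqrt{\beta_t}+\sum_{t=s_1-K}^{s_1-1}\sqrt{\beta_t}+e^{-(s_0-K)/\kappa}\Big).$$
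Taking $s_0=K$ shows that $\sum_{t\ge0}\beta_t\le\kappa K$. The second sum on the right thus vanishes as $s_1\to\infty$.

For $r\ge4K$, average over $s_0\in[r/2,r]$ and use Cauchy–Schwarz. This gives $\sum_{t\ge r}\beta_t\le\kappa K^{3/2}r^{-1/2}$. The same bound holds for $1\le r<4K$, because the full sum is at most $\kappa K$. Cauchy–Schwarz on dyadic intervals now yields
$$\sum_{t<m}\sqrt{\beta_t}\le\kappa Km^{1/4}.$$

Given both pasts, both sets of decisions are plans for $\omega$ with regret at most $\kappa K$, by (P2). Apply (3), and use $\mathbb E_{-1}\tilde F_m=\mathbb EF_m$. We obtain $\|\mathbb E_{-1}F_m\|_1\le\kappa Km^{1/4}$. Interpolation with (18) gives
$$\|\mathbb E_{-1}F_m\|_{16}\le\kappa Km^{31/64}. \tag{19}$$

*Transfer to $K'$.* By (15),
$$F'_m-F_m=\epsilon^{-1}(F^\epsilon_m-F_m)-\sum_{s<m}D_s,\qquad\epsilon^{-1}\le\kappa K .$$
The blended plan and $\wp^K$ both have value at most $c+\kappa m^{-40}$. By (4) on long intervals, $\mathbb E|L^\epsilon_t-L_t|\le\kappa m^{-20}$. Applying (3) given the past, and then (17), gives
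$$|\mathbb E_{-1}(F'_m-F_m)|\le\kappa K^2+W,\qquad W\ge0,\quad\mathbb EW\le\kappa K(m+K)m^{-20}.$$
The left side is also at most $\kappa m$. Its $L^{16}$ norm is therefore at most $\kappa K^2+\kappa(m^{15}\mathbb EW)^{1/16}\le\kappa K^2$. Combine this with (19) and $K=O(\log m)$. ∎

We use the following inequality of Peligrad, Utev and Wu [10]. Let $(f_k)$ be a centered stationary sequence adapted to a stationary filtration $(\mathcal G_k)$, with partial sums $\Sigma_k$. For $q\ge2$,
$$\Big\|\max_{k\le m}|\Sigma_k|\Big\|_q\le\kappa_q\sqrt m\Big(\|f_1\|_q+\sum_{k\le m}k^{-3/2}\big\|\mathbb E[\Sigma_k\mid\mathcal G_0]\big\|_q\Big).$$
Apply it to the centered sums of $U_t-X_t$ over periods, under $\wp^{K(n)}$. Lemma 13 bounds both the series and the effect of centering. For every interval $\mathcal I$ of length $m\le n$, taking the maximum over subintervals,
$$\Big\|\max_{\mathcal I'\subseteq\mathcal I}\Big|\sum_{t\in\mathcal I'}(U_t-X_t)\Big|\Big\|_{16}\le\kappa\sqrt m. \tag{20}$$

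### 3) The feedback rule

Let $K=K(n)$, fix a user, and continue the recursion for $q_t$ even after a failure. For $k\le k_*$, put $\vartheta=2^k/T$ and $\delta_k=\Delta_{k+1}-\Delta_k\ge T^{3/4}/\kappa$.

Suppose that $q_t-q_0\ge\Delta_{k+1}$, and let $r<t$ be the last time with $q_r-q_0\le\Delta_k$. In the $m$ slots strictly between $r$ and $t$, the feedback is at most $-\vartheta$. Summing the recursion over these slots gives
$$2\Big|\sum(Z-Y)\Big|\ge\delta_k+\vartheta\bar Ym-\kappa.$$
A negative deviation gives the same bound. Since $K=O(\log T)$, (9) then yields $|\sum(U-X)|\ge(\delta_k+\vartheta\bar Ym)/4$ for large $T$.

Apply (20) and Markov's inequality to the lengths $m\le\delta_k/\vartheta$ and to each later dyadic range. Summing, for all $t\le n$,
$$\mathbb P(|q_t-q_0|\ge\Delta_{k+1})\le\kappa(\delta_k\vartheta)^{-8}\le\kappa2^{-6k}.$$
Hence $\mathbb E\theta_t^2\le\kappa T^{-2}$, and an episode fails with probability at most $\kappa nT^{-6}\le\kappa T^{-3}$.

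All thresholds are below $T\bar Y/4$. Until a failure, therefore, $T\bar Y/5\le q_t\le4T\bar Y/5$ for large $T$. Each base is then delivered before its slot and at most $T$ slots early, so the policy is feasible.

By (16) and Taylor's theorem,
$$C(L_t+\theta_t\circ Z_t)\le\ell_t+\lambda\cdot(U_t+\theta_t\circ Z_t-X_t)+\kappa|\theta_t|^2 .$$
In an episode without failure, the middle terms sum to $\lambda\cdot(q_n-q_0)+O(K)=O(T)$ by (9). Withheld service only lowers the cost. The warm-up, and the service that $\wp^K$ would have given before time $0$, account for $O(T)$ more. A failed episode costs at most $\kappa n$.

The expected cost of an episode is thus at most $nr_K+\kappa T+\kappa n/T^2$. Divide by $n$ and apply Theorem 5. ∎

## Appendix E: Proof of Theorem 8

Theorem 7 gives the upper bound. The problem separates across users, and each user's gap is nonnegative. We may therefore take $N=1$ and write $\phi_t$ for $\varphi(\phi_t)$. Let $n\to\infty$ along the sequence in Definition 3.

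### 1) Fading that changes only the export

Use the initial levels from Definition 3, and select an optimal plan, marked by $\circ$, as follows. In slot $t$, the optimal expected sum of the future $\ell_r$ is a convex function of $u_{t,\cdot}$ that does not depend on $\phi_t$. Let $u^*$ be a minimizer of least total, subject only to $u\ge0$ and the level bound $S$. Define
$$\phi_t^*=C_0'\big(d_t(S-X_t^\circ)+|u^*|;\xi_t\big)/\lambda,\qquad\mathcal E_t=\{\phi_t>\phi_t^*\}.$$
On $\mathcal E_t$ it is optimal to use $u^*$ and to export until $C_0'(L^\circ_t;\xi_t)=\lambda\phi_t$. We select this decision.

Conversely, an optimal decision with $Z_t>0$ minimizes the continuation value and has marginal cost $\lambda$. Since $C_0'$ is strictly increasing, it can occur only on $\mathcal E_t$.

By (5), $\mathbb E\sum Z^\circ_t\ge ny_0-\kappa\sqrt n$. So the average of $\mathbb P(\mathcal E_t)$ is at least some fixed $2\delta>0$. The events $\{\mathbb P(\mathcal E_t\mid\mathcal F_{t-1},\xi_t)\ge\delta\}$ then have average probability at least $\delta$. On such an event, $\mathcal E_t$ contains the upper $\delta$-tail of the atomless law of $\phi_t$, and there $L^\circ_t$ is a fixed strictly increasing function of $\phi_t$ for each $\xi_t$. Hence
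$$\zeta_t=1_{\mathcal E_t}\big(L^\circ_t-\mathbb E[L^\circ_t\mid\mathcal F_{t-1},\xi_t,\mathcal E_t]\big)$$
satisfies
$$\sum_{t<n}\mathbb E\zeta_t^2\ge n/\kappa. \tag{21}$$

Let $\mathcal H_t$ be generated by $(\xi_r,\min(\phi_r,\phi_r^*))$ for $r\le t$. By induction, the levels $x^\circ(t+1)$, the marginal cost $p_t=C'(L^\circ_t;\omega_t)$ and $L^\circ_t-\zeta_t$ are $\mathcal H_t$-measurable.

Given $\mathcal F_t$, the law of the next such pair is $\mathcal H_t$-measurable. Thus $\mathbb E_tV$ is $\mathcal H_t$-measurable for every bounded $\mathcal H_{n-1}$-measurable $V$. Moreover,
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}\vee\mathcal H_t]=0,\qquad p_t\zeta_t=\lambda\zeta_t .$$
In particular, $\zeta_t$ is orthogonal to every such $V$.

### 2) Values of jobs

Put $p_{-1}=\lambda$ and $\mathbb E_{-1}=\mathbb E$. Define
$$v_s(s)=d_sp_s,\qquad v_s(t)=\min\{p_t,\mathbb E_tv_s(t+1)\}\quad(-1\le t<s).$$
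Following [11], and with $0/0=1$, set
$$w_s=v_s(s)\prod_{t=-1}^{s-1}\frac{v_s(t)}{\mathbb E_tv_s(t+1)} .$$
Then $w_s$ is $\mathcal H_s$-measurable, $0\le w_s\le d_sp_s$, $\mathbb E_tw_s\le p_t$ for $t<s$, and $\mathbb Ew_s=v_s(-1)$.

The cap is slack by Lemma 9. So the plan $\circ$ minimizes the linearized objective even among plans without the cap. Compare it with serving each job in full at its optimal stopping time, where time $-1$ means a full initial level. This gives
$$\mathbb E\sum p_tL^\circ_t-\lambda B^\circ\le S\sum\mathbb Ew_t. \tag{22}$$

### 3) A finite window cannot absorb this fading

Take the optimal $n$-slot policy with window $T$. Define
$$\begin{aligned}
\Phi_t&=\sum_{s\ge t}x_s(t)\,\mathbb E_{t-1}w_s\in[0,\kappa T],\\
\mu_t&=\sum_{s\ge t}x_s(t)(\mathbb E_tw_s-\mathbb E_{t-1}w_s),\\
\sigma_t&=(S-X_t)(d_tp_t-w_t)+\sum_su_{t,s}(p_t-\mathbb E_tw_s)\in[0,\kappa].
\end{aligned}$$
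Then $\Phi_0=\Phi_n=0$, and substitution gives
$$\Phi_{t+1}-\Phi_t=\mu_t+p_tL_t-Sw_t-\sigma_t. \tag{23}$$
Sum (23), take expectations, and use (22) and (6). We obtain
$$\mathbb E\sum\big(\sigma_t+|L_t-L^\circ_t|^2/\kappa\big)\le\mathbb E\sum C(L_t)-J_n(\lambda)\le n(c_T-c)+o(n).$$
Thus $\varepsilon_t=p_t(L_t-L^\circ_t)-\sigma_t$ satisfies $\sum\mathbb E\varepsilon_t^2\le\kappa n(c_T-c)+o(n)$.

Rewrite (23) as
$$\Phi_{t+1}-\Phi_t=\lambda\zeta_t+\mu_t+\big[p_t(L^\circ_t-\zeta_t)-Sw_t\big]+\varepsilon_t .$$
Every $\zeta_r$ is orthogonal to every bracketed term, because those terms are $\mathcal H_{n-1}$-measurable. It is also orthogonal to every $\mu_t$. Indeed, both are martingale differences, and $\mu_r$ is $(\mathcal F_{r-1}\vee\mathcal H_r)$-measurable.

Sum over an interval $\mathcal I$ of at most $m$ slots, take the inner product with $\sum_{\mathcal I}\zeta_t$, and apply Cauchy–Schwarz:
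$$\lambda^2\sum_{t\in\mathcal I}\mathbb E\zeta_t^2\le\kappa T^2+2m\sum_{t\in\mathcal I}\mathbb E\varepsilon_t^2 .$$
Add these inequalities over a partition of $[0,n)$ into $\lceil n/m\rceil$ intervals, use (21), and let $n\to\infty$. For a constant $\kappa_1$ and every $m$,
$$1\le\kappa_1\big(T^2/m+m(c_T-c)\big).$$
Taking $m=\lceil2\kappa_1T^2\rceil$ gives $c_T-c\ge1/(\kappa T^2)$. ∎

## References

[1] L. S. Muppirisetty, J. Tadrous, A. Eryilmaz and H. Wymeersch, "Proactive resource allocation with predictable channel statistics," arXiv:1806.05005, 2018.

[2] J. Tadrous, A. Eryilmaz and H. El Gamal, "Proactive resource allocation: Harnessing the diversity and multicast gains," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] J. Tadrous and A. Eryilmaz, "On optimal proactive caching for mobile networks with demand uncertainties," *IEEE/ACM Trans. Netw.*, vol. 24, 2016.

[4] K. Chen and L. Huang, "Timely-throughput optimal scheduling with prediction," arXiv:1712.05677, 2017.

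[5] S. O. Somuyiwa, A. György and D. Gündüz, "A reinforcement-learning approach to proactive caching in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 36, 2018.

[6] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[8] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, vol. 125, 2015.

[9] L. Xin and D. A. Goldberg, "Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models," *Oper. Res.*, vol. 64, 2016.

[10] M. Peligrad, S. Utev and W. B. Wu, "A maximal $L_p$-inequality for stationary sequences and its applications," *Proc. Amer. Math. Soc.*, vol. 135, pp. 541–550, 2007.

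[11] F. Jamshidian, "The duality of optimal exercise and domineering claims: A Doob–Meyer decomposition approach to the Snell envelope," *Stochastics*, vol. 79, 2007.
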